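# INTEGER PROGRAMMING WITH 2-TERM EXPONENTIAL EQUATIONS AND 1-VARIABLE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add equations $y=g^x$, with integer bases $g\ge 2$, to integer programs with 2-variable linear equations and 1-variable inequalities. For any number of bases, deciding feasibility is polynomial-time Turing equivalent to computing discrete logarithms modulo an integer. The same holds for finding a succinctly represented optimum of a linear objective function, provided that all bases are equal or the variables of the objective function have explicit bounds. These problems are therefore solvable in quantum polynomial time, and feasibility is in NP ∩ coNP. With $y=x+2^x$ in place of $y=g^x$, feasibility is NP-hard.

## 1. Introduction

We ask what it costs to allow exponentiation in the integer programs with 2-variable equations and 1-variable inequalities of Bodirsky, Nordh, and von Oertzen [2]. An instance has integer variables $x_1,\dots,x_n$ and is given by

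- *linear equations* $ax+by=c$,
- *power equations* $y=g^x$ with a *base* $g\ge2$, which include the requirement $x\ge0$,
- inequalities $x\le u$ and $x\ge l$, and
- an objective function $f=\sum_i w_ix_i$, to be maximized.

Here $x$ and $y$ are variables. All constants, including the bases, are integers written in binary. With auxiliary variables this covers every equation with two non-constant terms, each a multiple of a variable or of a power, such as $7\cdot2^x-5\cdot3^y=11$ or $10^x+21y=4$. Powers can be nested, so values can be towers of exponentials. We therefore output solutions as short programs.

Without power equations the problem is solvable in quadratic time, and it is at least as hard as testing whether $\gcd(a,b)$ divides $c$ [2]. With power equations it is at least as hard as the discrete logarithm: the system $y=g^x$, $y-mz=r$, $x\le u$ asks for a solution of $g^x\equiv r\pmod m$ with $0\le x\le u$.

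Our main result, Theorem 9, is the converse. With an oracle for discrete logarithms, one can decide feasibility and count the solutions in polynomial time, for any number of bases. One can also find an optimal solution if all bases are equal, or if every variable of non-zero weight is given an upper and a lower bound. So a quantum computer solves these integer programs in polynomial time, while a classical computer can do so only if it can compute discrete logarithms. No oracle is needed when the coefficients $a,b$ have only polynomially bounded prime factors (Corollary 10).

The obvious ways of enlarging the class make feasibility NP-hard. This is known for 3-variable equations (see [2]), for 2-variable inequalities [8], and for the equation $y=x^2$ [9]. Thus squaring is NP-hard here and exponentiation is not, unless NP = coNP. We also prove NP-hardness for the 2-variable equation $y=x+2^x$ (Proposition 11), so it matters that equations have two terms and not just two variables.

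For unrestricted linear constraints and the single base 2, feasibility is NP-complete by a theorem of Chistikov, Mansutti, and Starchak [4]. Hitarth, Mansutti, and Shabadi [6] showed that an optimum, if there is one, has a succinct representation, and placed the optimization problem in $\mathrm{FNP}^{\mathrm{NP}}$. For two bases, Karimov, Luca, Nieuwveld, Ouaknine, and Worrell [7] proved decidability when variables can be required to be powers but the exponents cannot be accessed. They also showed that a decision procedure with access to the exponents would answer difficult questions about the digits of transcendental numbers. In our class the exponents are accessible and the number of bases is unbounded. We know of no earlier study of this class.

From [1, 2] we take the description of a connected linear system by one parameter, and from [2] the propagation of congruences through a tree. Two other features of the linear case are lost. First, a cycle can no longer be evaluated directly, because it may pass through very large numbers. We show that, after a merging step, all cycles and all blocks of variables where two powers meet lie in a single connected core whose values are small. As in [7], we use a lower bound for linear forms in logarithms. Second, the optimum need not lie at an end of the solution space: $2^{x+k+1}-2^{2x}$ is largest at $x=k$. Here we use the idea from [6] of splitting the solution space according to the sign of a finite difference, and show that polynomially many pieces suffice.

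We do not settle optimization with several bases and an unrestricted objective function. Already for the system $0\le t\le1$, $x_i=t+k_i$, $y_i=g_i^{x_i}$, maximizing $\sum_iw_iy_i$ asks for the sign of $\sum_iw_i(g_i-1)g_i^{k_i}$ with binary exponents. We know no polynomial-time algorithm for this.

## 2. Preliminaries

We write $N$ for the bit length of the input and $\log$ for the binary logarithm. Two bases are *dependent* if they are powers of a common integer. This can be tested in polynomial time by extracting roots.

A linear equation that involves fewer than two variables is trivial, contradictory, or equivalent to two inequalities. We always remove such equations, so that $a,b\neq0$ and $x,y$ are distinct. The *graph* of a system has the variables as vertices and the equations of both kinds as edges. Its connected components can be solved separately.

For a non-empty set $G$ of bases, $\mathrm{DLOG}_G$ is the following problem. Given $g\in G$, a modulus $m\ge1$ coprime to $g$, and an integer $r$, find the least $x\ge0$ with $g^x\equiv r\pmod m$, or report that there is none. The answer for $r=g^{-1}$, increased by one, is the order of $g$ modulo $m$.

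A *tower program* describes an assignment by listing the variables in some order. Each variable receives either an integer in binary or an expression $pg^x+q$, where $p,q$ are rational and $x$ is an earlier variable. Similar representations are used in [6, 11]. To *optimize* means to report correctly that the instance is infeasible or unbounded, or else to return a tower program for an optimal solution.

**Lemma 1** ([2, Sections 3 and 4]). *Given linear equations whose graph is a tree, one can in polynomial time either find that they have no integer solution, or compute integers $\alpha_v\ne0$ and $\beta_v$ such that the integer solutions are exactly the assignments $v=\alpha_vt+\beta_v$ with $t\in\mathbb Z$.*

We use the following special case of Matveev's theorem [10]; see also [7, Theorem 3]. There is an explicit absolute constant $C_0$ with this property. Let $\ell,H\ge1$, let $\gamma_1,\gamma_2,\gamma_3$ be positive rationals with numerators and denominators at most $2^\ell$, and let $b_1,b_2,b_3$ be integers of absolute value at most $H$. If $\Lambda=\gamma_1^{b_1}\gamma_2^{b_2}\gamma_3^{b_3}-1$ is non-zero, then
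$$\log|\Lambda|\ge-C_0\,\ell^3(1+\log H).$$
The next lemma is a standard consequence. We need that its bound is polynomial in $\ell$.

**Lemma 2.** *Let $a,b\ne0$, $c$, and $g,h\ge2$ be integers of absolute value at most $2^\ell$. Suppose that $c\ne0$ or that $g,h$ are not dependent. Then all integers $x,x'\ge0$ with $ag^x-bh^{x'}=c$ satisfy $g^x,h^{x'}\le2^{C\ell^4}$, for an explicit absolute constant $C$.*

*Proof.* Let $c=0$. For each prime $p$, the $p$-adic valuations satisfy $x\,v_p(g)-x'v_p(h)=v_p(b/a)$, and the three valuations have absolute value at most $\ell$. As $g,h$ are not dependent, two of these equations have a non-zero determinant. Cramer's rule gives $x,x'\le2\ell^2$.

Let $c\neq0$. By symmetry assume $g^x\ge h^{x'}$, and put $Z=\log g^x$, so that $x,x'\le Z$. We may assume $Z>\ell$. The number
$$\Lambda=(b/a)\,h^{x'}g^{-x}-1=-c/(ag^x)$$
satisfies $0<|\Lambda|\le2^{\ell-Z}<1$. In particular $b/a>0$. Matveev's theorem gives $Z\le\ell+C_0\ell^3(1+\log Z)$. Since $1+\log Z=O(Z^{1/4})$, we get $Z=O(\ell^4)$. □

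## 3. Reduction to a core with pendant trees

A *block* is a connected component of the graph formed by the linear equations alone; it may be a single variable. Apply Lemma 1 to a spanning tree of each block, so that each block has its own parameter $t$. Two variables $y,y'$ of one block then satisfy
$$\alpha_{y'}y-\alpha_yy'=\alpha_{y'}\beta_y-\alpha_y\beta_{y'}.\tag{1}$$
Two power equations $y=g^x$ and $y'=h^{x'}$ are *parallel* if $y,y'$ lie in one block, the right-hand side of (1) is zero, and $g,h$ are dependent. A connected system is *reduced* if the linear equations of each block form a tree that has integer solutions, and no two power equations are parallel.

**Proposition 3.** *Given a connected system, one can in polynomial time either find that it is infeasible, or compute a reduced system with the same variables, the same solutions, and no new bases.*

*Proof.* Whenever Lemma 1 finds no solution, we reject. Suppose that $y=g^x$ and $y'=h^{x'}$ are parallel, with $g=\gamma^i$ and $h=\gamma^j$. By (1), every solution satisfies $\gamma^{ix-jx'}=\alpha_y/\alpha_{y'}$. We reject unless $\alpha_y/\alpha_{y'}=\gamma^k$ for an integer $k$. In that case we replace $y'=h^{x'}$ by
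$$ix-jx'=k,\qquad x'\ge0.$$
The deleted equation follows from the new system, because $y'=\gamma^{-k}y=\gamma^{ix-k}=h^{x'}$. The graph stays connected, since $y'$ is still linked to $x'$ through $y$ and $x$. We recompute the blocks and repeat.

Each round deletes a power equation, so there are at most $N$ rounds. The new coefficients $i,j$ are at most $N$. Up to sign, $\alpha_y/\alpha_{y'}$ is a product of ratios of coefficients along a path, so $|k|=O(N\log N)$ in every round. Hence the system keeps polynomial size.

When no parallel pair is left, substitute the parametrizations into the linear equations outside the spanning trees. Each of them holds for all integers $t$, for none, or for exactly one. Accordingly we drop it, reject, or replace it by two inequalities that fix one variable of its block. □

From now on the system is reduced. Fix an integer $S\ge2$, polynomially bounded in $N$, such that there are at most $S$ variables and at most $S$ power equations, and all $\alpha_v$, $\beta_v$, bases, bounds, and weights have absolute value at most $2^S$. Two variables $v,v'$ of one block satisfy
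$$|v'|\le2^S(|v|+2^S)+2^S\le2^{3S}\max(|v|,1).\tag{2}$$
If $y=g^x$ and $v$ lies in the block of $y$, then
$$v=\frac{\alpha_vg^x+(\alpha_y\beta_v-\alpha_v\beta_y)}{\alpha_y}.\tag{3}$$
The bracket has absolute value at most $2^{2S+1}$. Consequently,
$$\text{if }x\ge6S,\text{ then }|v|\ge2^{x/2}>x\text{ and }v\text{ has the sign of }\alpha_v/\alpha_y.\tag{4}$$

The *block graph* has the blocks as vertices. Each power equation $y=g^x$ gives an arc from the block of $x$ to the block of $y$, and we call $x$ the *exponent* of this arc. Loops and multiple arcs are allowed. A block is *rigid* if at least two arcs enter it or it lies on a directed cycle. The *core* consists of the rigid blocks and all blocks from which a rigid block can be reached.

**Proposition 4.** *If the core is empty, the block graph is a tree directed away from a root. Otherwise it consists of the core and of trees, each attached to the core by one arc and directed away from it. In the second case, all solutions of the constraints inside the core can be listed in binary in polynomial time.*

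*Proof.* The blocks outside the core have in-degree at most one and lie on no directed cycle. So they induce disjoint trees, each directed away from its root. No arc leads from such a tree into the core. Hence the only arc that can join a tree to the rest of the graph is one entering its root. As the block graph is connected, this proves the first two statements. It also shows that the core is connected.

We claim that there is a polynomially bounded $K\ge6S$ such that all values in any solution of the core have absolute value at most $2^K$.

Suppose that two arcs $y=g^x$ and $y'=h^{x'}$ enter a block. They are not parallel, so Lemma 2 applies to (1) with $\ell=3S$ and gives $y\le2^{C(3S)^4}$. Next consider a directed cycle. If one of its exponents were at least $6S$, then by (4) the next would be larger, and so on around the cycle, which is impossible. So every arc $y=g^x$ of the cycle has $y\le2^{6S^2}$. By (2), the claim holds for rigid blocks with any integer $K\ge C(3S)^4+6S^2+3S$.

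If the claim holds for the head of an arc, then the exponent of that arc is at most $K$. By (2), the values in its tail are bounded by $2^{3S}K\le2^K$. This proves the claim for the whole core.

Now pick an arc inside the core and try the values $0,\dots,K$ for its exponent. Every equation determines each of its two variables from the other. Since the core is connected, each trial determines at most one assignment of it. We compute this assignment along a spanning tree, and abandon the trial if a value is not an integer, an exponent is outside $[0,K]$, or an absolute value exceeds $2^K$. Finally we check all constraints inside the core. □

## 4. Description of the solution space

Call a block *outer* if it is neither in the core nor, when the core is empty, the root. Variables of outer blocks are *derived*, and the others are *explicit*. Exactly one arc enters each outer block. So a solution is determined by its explicit values, and these values together with the expressions (3) form a tower program for it.

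Let $e$ be an arc $y=g^x$ that enters an outer block $B$. Consider the subsystem formed by $e$ and all constraints within the subtree rooted at $B$. Let $k_e\le S$ be its number of power equations, and let $A_e$ be the set of values of $x$ that extend to a solution of it. Put
$$L=10S^2.$$
The *oracle* solves $\mathrm{DLOG}_G$ for a set $G$ containing the bases of the system.

**Proposition 5.** *With the oracle, one can compute the following in polynomial time for every arc $e$ entering an outer block: the set $A_e\cap[0,L)$, and either the information that $A_e$ has no further element, or integers $s_e$ and $1\le d_e\le2^{Sk_e}$ with*
$$A_e\cap[L,\infty)=\{x\ge L: x\equiv s_e\pmod{d_e}\}.$$

*Proof.* We work upwards from the leaves. Let $e$ be the arc $y=g^x$ entering $B$, and let $e_j$ be the arcs leaving $B$, with exponents $x_j$. An integer $x\ge0$ lies in $A_e$ if and only if

1. $t=(g^x-\beta_y)/\alpha_y$ is an integer,
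2. the values $\alpha_vt+\beta_v$ satisfy the inequalities on the variables $v$ of $B$, and
3. $\alpha_{x_j}t+\beta_{x_j}\in A_{e_j}$ for every $j$.

For $x<L$ the numbers involved have polynomial size, and we test the conditions directly.

Let $x\ge L$. By (4), each variable of $B$ has absolute value greater than both $L$ and $2^S$, and its sign does not depend on $x$. So condition 2 holds for all such $x$ or for none. If it fails, or some $x_j$ is negative, or some $A_{e_j}\cap[L,\infty)$ is empty, then $A_e\cap[L,\infty)$ is empty.

Otherwise condition 3 becomes the system of congruences
$$\alpha_{x_j}t+\beta_{x_j}\equiv s_{e_j}\pmod{d_{e_j}}.$$
By gcd computations we find that it is unsolvable, in which case we are done, or that it is equivalent to $t\equiv s\pmod d$ with $d$ dividing $\prod_jd_{e_j}$. For a leaf we have $d=1$. Together with condition 1 this says
$$g^x\equiv r\pmod m,\qquad\text{where } r=\alpha_ys+\beta_y\text{ and }m=|\alpha_y|\,d\le2^{Sk_e}.$$

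Put $m_1=\gcd(m,g^L)$ and $m_2=m/m_1$. Since $L\ge\log m$, the number $m_2$ is coprime to $g$, and hence to $m_1$. Also $m_1$ divides $g^x$ for all $x\ge L$. So the congruence holds if and only if $m_1$ divides $r$ and $g^x\equiv r\pmod{m_2}$. The oracle either reports that the latter is unsolvable, or gives a solution $s_e$ and the order $d_e\le m$ of $g$ modulo $m_2$. □

**Proposition 6.** *With the oracle, one can compute in polynomial time a list of distinct solutions, called sporadic, with the following property. If the core is non-empty, there are no other solutions. If the core is empty, the other solutions correspond bijectively to the values of the root parameter $t$ in a set*
$$P=I\cap(s+d\mathbb Z),\qquad1\le d\le2^{S^2},$$
*where $I$ is a possibly empty or unbounded interval. The set $P$ is also computed, and for $t\in P$ all exponents in the root block are at least $L$.*

*Proof.* If the core is non-empty, list its solutions by Proposition 4. Keep those in which the exponent of every arc $e$ leaving the core lies in $A_e$.

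Otherwise let $e_j$ be the arcs leaving the root, with exponents $x_j$. An integer $t$ gives a solution if and only if the inequalities of the root hold and $\alpha_{x_j}t+\beta_{x_j}\in A_{e_j}$ for all $j$. At most $SL$ values of $t$ put some $x_j$ into $[0,L)$. We test these directly and obtain the sporadic solutions.

In every other solution all $x_j$ are at least $L$. By Proposition 5, either there is no such solution, or these solutions are described by linear inequalities and congruences in $t$. Their combined modulus divides $\prod_jd_{e_j}\le2^{S^2}$. □

## 5. Finding an optimal solution

To compare towers we use a gap argument of the kind known for sparse polynomials [5] and for circuits with exponentiation [6, 11]. Fix an integer $R\ge1$. For an integer $z$, let $\langle z\rangle$ be $z$ if $|z|\le R$, and otherwise $+\infty$ or $-\infty$ according to the sign of $z$. The *pattern* of a list of non-negative integers $\xi_0=0,\xi_1,\dots,\xi_k$ is the table of all $\langle\xi_i-\xi_j\rangle$.

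**Lemma 7.** *Let $z=(c_0g^{\xi_0}+\dots+c_kg^{\xi_k})/D$ be an integer, where the $c_i$ and $D\ge1$ are integers with $\sum_i|c_i|\le2^R$ and $DR<2^R$. Then $\langle z\rangle$ is determined by $g$, $R$, $D$, the $c_i$, and the pattern. It can be computed from these in time polynomial in $k$, $R$, and $\log g$.*

*Proof.* Use the pattern to sort the $\xi_i$, and cut the sorted list into clusters at every gap larger than $R$. Within a cluster with least element $\mu$, the differences $\xi_i-\mu$ are known and are at most $kR$. So the cluster contributes $Wg^\mu$ to the sum, for an integer $W$ that we can compute.

If $W=0$ for all clusters except possibly the lowest, which has $\mu=0$, then we know $z$. Otherwise take the highest cluster with $W\ne0$. It has $\mu\ge R+1$, and the clusters below it contribute at most $2^Rg^{\mu-R-1}\le g^\mu/2$ in absolute value. Hence $z$ has the sign of $W$, and $|z|\ge g^\mu/(2D)\ge2^R/D>R$. □

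**Proposition 8.** *With the oracle, any linear objective function can be optimized in polynomial time over a reduced system whose power equations all have the same base.*

*Proof.* By [2] we may assume that there is a power equation.

*Comparing two solutions.* For base 2 this step is also covered by [6]. Give the explicit variables depth 0, and give a derived variable depth one more than that of $x$ in (3). For two solutions, form the list consisting of 0 and the values, in both solutions, of the exponents of all arcs entering outer blocks. The entry 0 has depth 0.

We compute the pattern of this list by induction on depth. Entries of depth 0 are known in binary. By (3), the difference of two entries of depth at most $k+1$ has the form required in Lemma 7, with exponents of depth at most $k$; explicit values are absorbed into $c_0$. The difference of the two objective values has this form too. All coefficients have polynomial size, so a polynomially bounded $R$ meets the hypotheses of the lemma. Thus we can compare, in polynomial time, any two solutions whose explicit values have polynomial size.

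This settles the sporadic solutions. It remains to treat a non-empty set $P$ from Proposition 6. Write $f(t)$ for the objective value at $t\in P$.

*The sign of a finite difference.* From here on let $R=4S^2$. For $t$ with $t,t+d\in P$, let $E(t)$ be the above list for the solutions with parameters $t$ and $t+d$. Its *root part* consists of the entries of depth 0. We claim that the pattern of the root part determines the sign of $f(t+d)-f(t)$.

First, every derived entry exceeds every root entry by more than $R$. Indeed, given a derived entry, let $x\ge L$ be the value, in the same solution, of the root exponent above it. By repeated use of (4), the derived entry is at least $2^{x/2}$. By (2), every root entry, in either solution, is at most $2^{3S}x+2^Sd$. Since $x\ge10S^2\ge40$ and $d\le2^{S^2}$,
$$2^{3S}x+2^Sd+R\le3\cdot2^{0.4x}<2^{x/2}.$$

Second, by (3), the difference of two derived entries of depth at most $k+1$ has the form required in Lemma 7, with exponents of depth at most $k$. Its coefficients do not depend on $t$, and they satisfy $D\le2^{2S}$ and $\sum|c_i|\le2^{3S+3}\le 2^R$. By induction on depth, the pattern of the root part determines the whole pattern of $E(t)$.

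Finally,
$$f(t+d)-f(t)=d\sum_{v\text{ explicit}}w_v\alpha_v+\sum_{v\text{ derived}}w_v\frac{\alpha_v}{\alpha_y}\left(g^{x(t+d)}-g^{x(t)}\right),$$
where $y=g^x$ is the arc entering the block of $v$. Again the coefficients do not depend on $t$. They have a common denominator $D\le2^{S^2}$, for which $\sum|c_i|\le2^{2S^2+3S}\le2^R$. Lemma 7 now proves the claim.

*Critical points.* The difference of two root entries is an affine function $\varphi(t)$ with integer coefficients, and there are at most $(2S+1)^2$ such functions. If $\varphi$ is non-constant with zero $\rho\in\mathbb Q$, then $\langle\varphi(t)\rangle$ is constant for $t<\rho-R$ and constant for $t>\rho+R$.

Call $t\in P$ *critical* if it is the least or greatest element of $P$, or if $\rho-R\le t\le\rho+R+d$ for one of these zeros. Each zero contributes at most $2R+2$ critical points, so we can list them all in polynomial time. There is at least one, because the lower bound $L$ on a root exponent bounds $P$ on one side.

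If $t\in P$ is not critical, then $t\pm d\in P$, and the root parts of $E(t-d)$ and $E(t)$ have the same pattern. So $f(t)-f(t-d)$ and $f(t+d)-f(t)$ have the same sign. Therefore $f$ is constant or strictly monotone between consecutive critical points, and also beyond the extreme ones.

If $P$ is infinite, compare the last critical point in the unbounded direction with the next element of $P$. If the latter is better, then $f$ is integer-valued and strictly increasing in that direction, so it is unbounded. In all other cases the best of the critical and sporadic solutions is optimal. □

We can now prove the main result.

**Theorem 9.** *Let $G$ be any non-empty set of integers greater than 1. For systems of 2-variable linear equations, 1-variable inequalities, and power equations with bases in $G$, each of the following problems is equivalent to $\mathrm{DLOG}_G$ under deterministic polynomial-time Turing reductions:*

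1. *deciding feasibility;*
2. *computing the number of solutions, which may be infinite, and a tower program for one solution if there is any;*
3. *optimizing a linear objective function, when every variable of non-zero weight is given an upper and a lower bound;*
4. *optimizing an arbitrary linear objective function, when all power equations of the instance have the same base.*

*Proof.* Each of the four problems, with the zero objective function, decides whether the system $y=g^x$, $y-mz=r$, $x\le u$ is feasible. Binary search on $u\in[0,m]$ then solves $\mathrm{DLOG}_G$.

For the converse, apply Propositions 3 and 6 to each connected component. The solution set is the product of those of the components, which solves problems 1 and 2. If all components are feasible, the instance is unbounded exactly when some component is, and otherwise the optima of the components combine to an optimum. So Proposition 8 solves problem 4.

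For problem 3, consider one component. In any solution, a variable of non-zero weight has absolute value at most $2^S$. If it is derived, then by (4) all exponents on the path leading to it from the explicit variables are below $6S$. So we can evaluate $f$ in binary at each sporadic solution.

For $t\in P$, all derived variables exceed $2^S$ in absolute value, again by (4). Hence, if $P$ is non-empty, $f$ involves only root variables and is affine in $t$. Either $f$ is zero, or $P$ is finite and one of its two ends is best in $P$. We compare this with the sporadic solutions. □

**Corollary 10.** *Let the bases be part of the input.*

*(a) Problems 1–4 of Theorem 9 are solvable in bounded-error quantum polynomial time.*

*(b) Feasibility is in* NP ∩ coNP.

*(c) If no non-zero coefficient $a,b$ of a linear equation has a prime factor above $\Delta$, then problems 1–4 are solvable deterministically, without an oracle, in time polynomial in $N$ and $\Delta$.*

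*Proof.* (a) Orders modulo $m$, and discrete logarithms in the cyclic group generated by $g$ modulo $m$, are computable in quantum polynomial time [3, 14]. We check each returned logarithm classically. If $r$ is not a power of $g$, no answer passes the check.

(b) Every oracle answer has a short certificate. It consists of the factorization of $m$, the factorization of $p-1$ for each prime $p$ dividing $m$, primality certificates [13], generators of the standard cyclic factors of $(\mathbb Z/m\mathbb Z)^*$, and the exponents of $g$ and $r$ with respect to these generators. (If $r$ is not a unit, there is no logarithm.) These data can be verified in polynomial time, and they turn $g^x\equiv r$ into linear congruences for $x$. A nondeterministic machine can therefore follow the algorithm to either outcome.

(c) Let $\Delta'=\max(\Delta,N)$, and call a number *smooth* if it has no prime factor above $\Delta'$. The coefficients added in Proposition 3 are smooth.

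The numbers $\alpha_v$ of a block generate the integer solutions of the homogeneous equations, so their gcd is 1. A prime that divides no coefficient has the same valuation at all of them, and hence divides none. So all $\alpha_v$ are smooth.

By induction, so are all numbers $m$ and $d_e$ in Proposition 5, because $d_e$ divides Euler's function of $m_2$. We find the orders by trial division and the logarithms by the method of Pohlig and Hellman [12], in time polynomial in $N$ and $\Delta'$. □

## 6. Equations with three terms

The function $x+2^x$ is strictly increasing, so a connected system that uses it is still determined by one variable. But the preimage of a residue class can now consist of several residue classes, and this is enough for hardness. The reduction follows the plan of Manders and Adleman [9], who encode a subset sum by independent binary choices of residues.

**Proposition 11.** *Feasibility is NP-hard for systems of 2-variable linear equations, 1-variable inequalities, and equations $y=x+2^x$ with $x\ge0$.*

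*Proof.* Let $q$ be an odd prime and $m=2^q-1$, so that $q$ and $m$ are coprime. Let $\kappa$ be coprime to $qm$. We first express, for a variable $z\ge0$, the condition
$$z\equiv0\quad\text{or}\quad z\equiv\kappa\pmod{qm}.\tag{5}$$
Choose $\lambda,\mu\in[0,qm)$ such that $\lambda\kappa\equiv1$ and $\mu\equiv0$ modulo $q$, and $\lambda\kappa\equiv\mu\equiv-1$ modulo $m$. Impose
$$x=\lambda z+\mu,\qquad x'=(qm-\lambda)z+1,$$
$$x+2^x\equiv0\pmod m,\qquad x'+2^{x'}\equiv3\pmod m.$$
Each congruence can be written with two new variables, one equation of the new kind, and one linear equation.

The sum $x+x'$ is 1 modulo $q$ and 0 modulo $m$. Adding the two congruences therefore gives $2^x+2^{x'}\equiv3\pmod m$. Let $s=x\bmod q$. If $2\le s\le q-1$, the left-hand side is congruent to $2^s+2^{q+1-s}$, which lies in $[8,m+1]$ and so is not congruent to 3. Hence $s\in\{0,1\}$.

By the first congruence, the residues of $x$ modulo $q$ and $m$ are then $(0,-1)$ or $(1,-2)$. This is equivalent to (5). Conversely, in these two cases $x'$ has residues $(1,1)$ or $(0,2)$, and both congruences hold.

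Now let positive integers $a_1,\dots,a_n$ and a target $0\le b<A=1+\sum_ia_i$ be an instance of Subset Sum. By the prime number theorem there is a polynomially bounded integer $Q\ge8$ such that $2^Q\ge2nA$ and $(Q,2Q]$ contains distinct primes $q_1,\dots,q_n$. Put $M_i=q_i(2^{q_i}-1)$ and $M=\prod_iM_i$.

The numbers $2^{q_i}-1$ are pairwise coprime. Their prime factors are 1 modulo $2q_i$ and so exceed $2Q$. Hence the $M_i$ are pairwise coprime. Each $M_i$ has at most $1+2Q/\log(2Q)<Q$ prime factors, all greater than $Q$. So any $Q$ consecutive integers contain one that is coprime to $M_i$. Since $M_i\ge Q2^Q$, we can find $k_i$ coprime to $M_i$ with
$$\frac{a_i}A\le\frac{k_i}{M_i}\le\frac{a_i}A+\frac1{2nA}.$$

For each $i$, impose (5) on one common variable $z$, with $q=q_i$ and $\kappa=k_iM/M_i$. For every $J\subseteq\{1,\dots,n\}$, the integer $z_J=\sum_{i\in J}k_iM/M_i$ satisfies
$$\sum_{i\in J}a_i\le\frac{Az_J}M\le\sum_{i\in J}a_i+\frac12<A.$$
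By the Chinese remainder theorem, the $z_J$ are exactly the admissible values of $z$ in $[0,M)$. Add the bounds $\lceil bM/A\rceil\le z\le\lfloor(b+\tfrac12)M/A\rfloor$. The resulting system is feasible if and only if some subset of the $a_i$ has sum $b$. □

## References

[1] B. Aspvall and Y. Shiloach. A fast algorithm for solving systems of linear equations with two variables per equation. *Linear Algebra Appl.*, 34:117–124, 1980.

[2] M. Bodirsky, G. Nordh, and T. von Oertzen. Integer programming with 2-variable equations and 1-variable inequalities. *Inf. Process. Lett.*, 109(11):572–575, 2009.

[3] D. Boneh and R. J. Lipton. Quantum cryptanalysis of hidden linear functions. In *CRYPTO*, pages 424–437, 1995.

[4] D. Chistikov, A. Mansutti, and M. R. Starchak. Integer linear-exponential programming in NP by quantifier elimination. In *ICALP*, 2024. arXiv:2407.07083.

[5] F. Cucker, P. Koiran, and S. Smale. A polynomial time algorithm for Diophantine equations in one variable. *J. Symbolic Comput.*, 27(1):21–29, 1999.

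[6] S Hitarth, A. Mansutti, and G. Shabadi. Optimization modulo integer linear-exponential programs. arXiv:2510.14550, 2025.

[7] T. Karimov, F. Luca, J. Nieuwveld, J. Ouaknine, and J. Worrell. On the decidability of Presburger arithmetic expanded with powers. arXiv:2407.05191, 2024.

[8] J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.*, 14(1):196–209, 1985.

[9] K. L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. System Sci.*, 16(2):168–184, 1978.

[10] E. M. Matveev. An explicit lower bound for a homogeneous rational linear form in the logarithms of algebraic numbers. II. *Izv. Math.*, 64(6):1217–1269, 2000.

[11] A. G. Myasnikov, A. Ushakov, and D. W. Won. Power circuits, exponential algebra, and time complexity. *Internat. J. Algebra Comput.*, 22(6), 2012.

[12] S. C. Pohlig and M. E. Hellman. An improved algorithm for computing logarithms over GF(p) and its cryptographic significance. *IEEE Trans. Inform. Theory*, 24(1):106–110, 1978.

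[13] V. R. Pratt. Every prime has a succinct certificate. *SIAM J. Comput.*, 4(3):214–220, 1975.

[14] P. W. Shor. Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer. *SIAM J. Comput.*, 26(5):1484–1509, 1997.
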